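# Penalized projection estimators of the Aalen intensity for arbitrary linear models and predictable exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the function $s$ in the Aalen model $d\Lambda_t=Y_ts(t)\,dt$ by penalized least squares, under a sup-norm constraint whose level may depend on the data. Assuming only that $\int(1+s^2)Y<\infty$, we prove an oracle inequality in the random norm for countable families of finite-dimensional spaces of bounded functions. The penalty is of the order of the dimension plus the model weight, with no logarithmic factor. The exposure $Y$ contributes one additive term, essentially the total variation of $\ln Y$. This term is of order one for sums of independent $[0,1]$-valued exposures, and no estimator allows it to be replaced by a sublinear function of itself. For bounded $s$, finitely many models and $\ln Y$ of bounded variation, we also obtain a pathwise oracle inequality for Mallows' penalty with leading constant arbitrarily close to one.

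*Keywords:* counting processes; Gram matrices; model selection; multiplicative intensity model; oracle inequalities

## 1. Introduction

### 1.1. The bibliographical context

Let $N$ be a counting process on $[0,1]$ with compensator
$$d\Lambda_t=Y_t\,s(t)\,dt.\tag{1.1}$$
The exposure $Y\ge0$ is predictable and observed, and $s\ge0$ is an unknown deterministic function. Censored lifetimes, Markov transitions, epidemics and mating experiments all take this form (Andersen *et al.* 1993). In the last two examples the individuals interact. They also interact in a clinical trial whose withdrawals are decided in view of earlier deaths.

Reynaud-Bouret (2006), hereafter RB, introduced penalized projection estimators for the inner product weighted by $Y$. Her Theorem 1 is an oracle inequality under the following restrictions:

- $N$ is a sum of $n$ independent, identically distributed processes with bounded exposures and boundedly many jumps, and $s$ is bounded;
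- the models are histograms built on a regular grid with at most $n/\ln^2n$ cells;
- the mean exposure and the mean count of every cell are bounded below.

Her Theorem 2 dispenses with independence. It uses special random models, whose approximation properties are left open, and it loses a logarithmic factor.

For independent samples, Baraud and Birgé (2009) select histograms for a Hellinger-type loss. Comte *et al.* (2011) allow smooth models and covariates. They require nested spaces of limited dimension, a comparison between the $\mathbb L^2$ and sup norms, and a mean exposure bounded below. Birgé (2007) treats arbitrary linear models for Poisson processes.

Without independence, Hansen *et al.* (2015) study the Lasso under a lower bound on the Gram matrix. Donnet *et al.* (2017) obtain posterior rates when $Y/n$ is close to a deterministic function. Nembé (2027) bounds a Rényi risk by the code length of a discretized parameter. For a general predictable $Y\le A$ one can also use self-normalized inequalities (de la Peña *et al.* 2004; Janz 2026). These charge a log-determinant, which can be of order $D\ln A$ in dimension $D$. In regression with adaptive covariates such a factor is unavoidable (Lattimore 2023).

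We prove an oracle inequality that needs none of the restrictions listed above. For a model of dimension $D$ its stochastic term is of order $D+\mathcal V$, where $\mathcal V$ measures the variation of $\ln Y$ and does not depend on the model. In the setting of RB, $\mathcal V$ is of order one, and the result applies to her estimator with her penalty. Under any predictable censoring of $n$ individuals, $\mathcal V$ is at most of order $\ln n$. We also show that linear growth in $\mathcal V$ cannot be avoided by any estimator.

### 1.2. General tools

Throughout, $\int_0^1(1+s^2)Y\,dt<\infty$ almost surely. For a weight $w\ge0$ and a bounded Borel function $f$, put
$$\|f\|_w^2=\int_0^1f^2w\,dt,\qquad \nu(f)=\int_0^1f\,(dN-d\Lambda),$$
$$\gamma(f)=\|f\|_Y^2-2\int_0^1f\,dN=\|s-f\|_Y^2-\|s\|_Y^2-2\nu(f).\tag{1.2}$$
Dividing $\|\cdot\|_Y^2$, $\gamma$ and the penalties by an upper bound $A$ on $Y$ gives the normalization of RB.

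A *model* is a linear space $S$ of bounded Borel functions, of finite dimension $D\ge1$, in which only the zero function vanishes almost everywhere. We write $\varphi:[0,1]\to\mathbb R^D$ for a basis and $G_w=\int\varphi\varphi^\top w\,dt$ for its Gram matrix. We also set
$$S(B)=\{f\in S:\sup|f|\le B\},\qquad \hat R(S)=\inf\Big\{r\ge0:\int f^2dN\le r\|f\|_Y^2\ \text{ for all }f\in S\Big\}.$$
The number $\hat R(S)$ is observable. For histograms it equals $\max_IN(I)/\int_IY$, with $0/0=0$.

We use one fact from martingale theory (Brémaud 1981, Chapter VI). For every locally bounded predictable $q$,
$$\mathbb E\exp\Big\{\int q\,dN-\int(e^q-1)\,d\Lambda\Big\}\le1.\tag{1.3}$$

Section 2 contains the main oracle inequality and the lower bound. Section 3 treats Mallows' penalty. The longer proofs are in Section 4.

## 2. Bounded projection estimators

### 2.1. Study on one model

Let $\psi(y)=e^y-1-y$. The following inequality replaces Talagrand's inequality. Its proof is a Gaussian PAC-Bayesian argument (Catoni 2007; Zhivotovskiy 2024), combined with the usual Wick normalization of a Gaussian exponential.

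**Proposition 1.** *Let $g_0$ be a bounded Borel function and $\Theta$ a positive definite matrix, both deterministic. Put $\kappa=\varphi^\top\Theta^{-1}\varphi$ and let $x>0$. With probability at least $1-e^{-x}$, all the functions $g=g_0+\beta^\top\varphi$, $\beta\in\mathbb R^D$, satisfy*
$$\nu(g)\le\int\psi(g)\,d\Lambda+\frac12\int\kappa\,dN+\frac12\beta^\top\Theta\beta+x.$$

*Proof.* Let $L(q)$ be the exponent in (1.3), and let $\zeta\sim\mathcal N(0,\Theta^{-1})$. The variable $Z=\mathbb E_\zeta\exp L(g_0+\zeta^\top\varphi-\kappa/2)$ has mean at most one, so $\ln Z\le x$ with the required probability. Translating $\zeta$ by any $\beta$ gives
$$Z=\mathbb E_\zeta\exp\{L(g+\zeta^\top\varphi-\kappa/2)-\beta^\top\Theta\zeta-\beta^\top\Theta\beta/2\}.$$
Since $\mathbb E_\zeta e^{\zeta^\top\varphi-\kappa/2}=1$, Jensen's inequality yields
$$\ln Z\ge\int(g-\kappa/2)\,dN-\int(e^g-1)\,d\Lambda-\beta^\top\Theta\beta/2.\qquad\square$$

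### 2.2. Control of the random norm

The natural choice of $\Theta$ is a multiple of $G_Y$, but this matrix is random. We therefore need to approximate it by a member of a short deterministic list.

Fix a deterministic integrable function $w_0>0$. It serves only in the analysis and may depend on the unknown distribution. Let $\|h\|_{BV}$ be $|h(0)|$ plus the total variation of $h$. For $0<\varepsilon\le1$ and $B>0$, define
$$\mathcal V(\varepsilon,B)=\inf_h\Big\{\|h\|_{BV}+B\int_0^1\big(|Y-w_0e^h|-\varepsilon w_0e^h\big)_+dt\Big\}.\tag{2.1}$$
The infimum is over step functions with finitely many steps $[t_{i-1},t_i)$, the last one being closed. By dominated convergence, it is unchanged if all functions of bounded variation are allowed.

**Proposition 2.**

(a) *Suppose that each $Y_t$ is a sum of $n$ independent $[0,1]$-valued variables, and take $w_0=1+\mathbb EY$. For $\xi>0$, with probability at least $1-e^{-\xi}$, we have $\mathcal V(\varepsilon,B)\le B\{1+(2+\xi)/\varepsilon\}$ for all $B$.*

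(b) *If $w_0\equiv A\ge1$, then $\mathcal V(\varepsilon,B)\le B+\|\ln((Y\vee1)/A)\|_{BV}$. This is at most $B+\ln A$ when $Y$ is non-increasing and $Y_0\le A$.*

(c) *Suppose that $Y$ is integer-valued and left-continuous, with $Y_0$ deterministic, and that it moves by jumps $\pm1$ at total intensity at most $a(Y_t\vee1)$. For $w_0\equiv Y_0\vee1$ we have $\mathbb E\mathcal V(\varepsilon,B)\le B+2a$.*

*Proof.* For (a), the bound $\psi(y)\le y^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\varepsilon(Y_t-\mathbb EY_t)}\le e^{\varepsilon^2\mathbb EY_t}$. Hence $X_t=(|Y_t-\mathbb EY_t|-\varepsilon\mathbb EY_t)_+$ satisfies $\mathbb Ee^{\varepsilon X_t}\le3$. By Jensen's inequality, $\mathbb E\exp(\varepsilon\int X)\le3$. The choice $h=0$ gives $\mathcal V\le B(1+\int X)$, and Markov's inequality concludes.

For (b), take $h=\ln((Y\vee1)/A)$. For (c), use (b) and note that a jump from $y$ changes $\ln(y\vee1)$ by at most $2/(y\vee1)$. $\square$

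The next result is the main tool. It holds for every model, with no localization or sup-norm condition on the basis.

**Proposition 3.** *Let $S$ be a model of dimension $D$, let $\varepsilon,\eta\in(0,1]$, and let $K\ge1$ be an integer. There is a deterministic finite set $\mathcal W$ of positive integrable weights, with*
$$\ln|\mathcal W|\le C(\varepsilon)\,K\ln\Big(2+\frac D{K\eta}\Big),$$
*that has the following property. For every step function $h$ with $\|h\|_{BV}\le\varepsilon K$, there are a weight $w$ and some $u\in\mathcal W$ such that*
$$e^{-\varepsilon}\le\frac w{w_0e^h}\le e^{\varepsilon},\qquad u\le w\ \text{ a.e.},\qquad \operatorname{tr}(G_u^{-1}G_w)\le D+5K\eta.$$

### 2.3. Oracle inequalities

Let $\{S_m,m\in\mathcal M\}$ be a countable family of models with dimensions $D_m$. Let $\Delta_m\ge0$ be weights with $\sum_me^{-\Delta_m}\le\Sigma<\infty$. In the notation of RB, $\Delta_m=L_m|m|$.

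Given a level $B$ and a penalty, the estimator $\tilde s$ minimizes $\gamma(f)+\operatorname{pen}(m)$ over $m\in\mathcal M$ and $f\in S_m(B)$. For the penalties below the minimum is attained, because $S_m(B)$ is compact, $\gamma\ge-2BN_1$ on it, and only finitely many weights lie below any given number.

**Theorem 1.** *Let $d>1$. There are constants $\varepsilon\in(0,1/14]$, $C_0$ and $C$, depending only on $d$, with the following property. For every $\xi>0$ there is an event of probability at least $1-\Sigma e^{-\xi}$ on which, for all $B>0$ and all penalties satisfying*
$$\operatorname{pen}(m)\ge dB\big(\sqrt{D_m}+\sqrt{2\Delta_m}\big)^2+C_0B\Delta_m\mathbb 1_{\{\hat R(S_m)>B\}},\qquad m\in\mathcal M,\tag{2.2}$$
*we have*
$$\|s-\tilde s\|_Y^2\le C\inf_{m\in\mathcal M}\Big\{\inf_{f\in S_m(B)}\|s-f\|_Y^2+\operatorname{pen}(m)\Big\}+CB\,\mathcal E,\tag{2.3}$$
*where $\mathcal E=\mathcal V(\varepsilon,B)+\ln(e+|\ln B|)+\xi$.*

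*More generally, on the same event, any $f\in S_m(B)$ and $f'\in S_{m'}(B)$ with $\gamma(f')+\operatorname{pen}(m')\le\gamma(f)+\operatorname{pen}(m)$ satisfy*
$$\|s-f'\|_Y^2\le C\{\|s-f\|_Y^2+\operatorname{pen}(m)+B\,\mathcal E\}.\tag{2.4}$$

Both $B$ and the penalty may depend on the data. The level $B$ need not bound $s$: choosing it too low affects the approximation term. The procedure uses neither $w_0$ nor $\mathcal V$.

The first term of (2.2) is the penalty of RB, whose form comes from Birgé and Massart (2001). For her estimator the second term vanishes and the constraint is inactive, as we now explain.

Let $\Gamma$ be any finite partition of $[0,1]$ into non-degenerate intervals, and let $\mathcal M$ be a family of coarser partitions. Put
$$\tilde R=\max_{I\in\Gamma}\frac{N(I)}{\int_IY},\qquad R^*=\tilde R\vee\max_{I\in\Gamma}\frac{\int_IsY}{\int_IY}.$$
Let $S_m'$ consist of the histograms on $m$ that vanish on cells whose exposure is at most a given threshold. Let $\hat s_m$ minimize $\gamma$ on $S'_m$, and let $s_m'$ be the $\|\cdot\|_Y$-projection of $s$ on $S_m'$. The estimator $\tilde s_{\rm RB}$ is the $\hat s_m$ that minimizes $\gamma(\hat s_m)+d\tilde R(\sqrt{D_m}+\sqrt{2\Delta_m})^2$.

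**Corollary 1.** *For every $d>1$ and $\xi>0$, with probability at least $1-\Sigma e^{-\xi}$,*
$$\|s-\tilde s_{\rm RB}\|_Y^2\le C(d)\Big[\inf_m\big\{\|s-s_m'\|_Y^2+R^*(D_m+\Delta_m)\big\}+(1+R^*)^2\{1+\xi+\mathcal V(\varepsilon,1)\}\Big].$$

Under the hypotheses of RB, Proposition 2(a) bounds $\mathcal V$ by a multiple of $1+\xi$. Bernstein's inequality, used as in her proof, shows that $R^*$ is at most four times her constant $R_\Gamma$, outside an event whose probability decreases faster than any power of $n$. We thus recover her bound, with two differences in the constants. We have $1+L_m$ where she writes $L_m$, and our remainder of order $1/n$ is quadratic in $1+R_\Gamma$.

When some cells have very little exposure, $\tilde R$ can be large. It is then better to apply Theorem 1 with a fixed $B$.

### 2.4. Minimax risk

The term $\mathcal V$ reflects a real difficulty of the problem.

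**Theorem 2.** *There are numerical constants $c,v_0>0$ with the following property. Let $v\ge v_0$, and let $S$ be the space of histograms on $D\ge1$ equal cells. There is a rule, not depending on $s$, that determines a bounded predictable $Y$ from the past of $N$, and there is a constant $w_0$, such that $\mathcal V(\varepsilon,2)\le vD$ for all $\varepsilon$ and*
$$\inf_{\hat s}\ \sup_{s\in S,\ 1\le s\le2}\mathbb E\|s-\hat s\|_Y^2\ge cD\ln v.$$
*The infimum is over all estimators.*

Consequently, no estimator has a general risk bound $CD+\mathbb EF(\mathcal V)$ with $F$ non-decreasing and $F(y)=o(y)$. To see this, choose $v$ with $c\ln v>C$ and let $D\to\infty$. Together, Theorems 1 and 2 show that a bound on $\mathcal V$ guarantees a risk of order $D$ exactly when that bound is $O(D)$.

The mechanism is the iterated-logarithm cost of optional stopping (Farrell 1964; Kirichenko and Grünwald 2020; Duchi and Haque 2024). Our proof uses a mixture stopping rule in the manner of Robbins (1970).

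Theorem 1 also gives rates for every smoothness. Suppose that $Y\le A$ and fix $B$. Let $S_m$ be the polynomials of degree less than $m$, with $\Delta_m=m$ and $\operatorname{pen}(m)=(6d+C_0)Bm$. Suppose that $s\le B/2$ lies in a Hölder ball of order $\alpha>0$ and radius $L$. By Jackson's theorem, its uniform distance to $S_m$ is at most $c(\alpha)Lm^{-\alpha}$ for $m>\alpha+1$. Integrating (2.3) in $\xi$ and optimizing $m$ gives, for $A\ge A_0(\alpha,L,B)$,
$$\frac1A\mathbb E\|s-\tilde s\|_Y^2\le C(\alpha,d)\Big\{L^{\frac2{2\alpha+1}}\Big(\frac BA\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{B\,\mathbb E\mathcal V(\varepsilon,B)}A\Big\}.$$
The first term is the minimax rate of the Poisson case $Y\equiv A$. The second is negligible for non-increasing exposures and in cases (a) and (c) of Proposition 2, with $a$ fixed. If $Y$ oscillates so much that $\mathcal V$ dominates, the bound does not give this rate.

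## 3. Mallows' penalty

RB argues heuristically that twice the variance term is the right penalty. Results of this kind are known in regression (Arlot and Massart 2009) and density estimation (Lerasle 2012). Proposition 3 yields one for (1.1).

### 3.1. Control of the chi-square statistic

We need both tails of this statistic. Using the optional and predictable variations together, an idea we take from Delyon (2009), removes any dependence on the size of the jumps.

**Proposition 4.** *Put $X_t=\int_0^t\varphi\,(dN-d\Lambda)$ and $W_t=\int_0^t\varphi\varphi^\top(dN+2\,d\Lambda)$. Let $\Theta$ be deterministic and positive definite, and put $T=\int\varphi^\top\Theta^{-1}\varphi\,dN$. For $a\in(0,1)$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$W_1\preceq a\Theta\quad\Longrightarrow\quad|X_1^\top\Theta^{-1}X_1-T|\le aT+4x.$$

*Proof.* Fix $\sigma=\pm1$. As long as $W_t\preceq a\Theta$, define
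$$H_t=(\Theta+\sigma W_t)^{-1},\quad Q_t=X_t^\top H_tX_t,\quad\kappa_t=\varphi^\top H_{t-}\varphi,\quad z_t=\sigma\varphi^\top H_{t-}X_{t-}.$$
We use the last formula whenever $W_{t-}\preceq a\Theta$, and set $z_t=0$ otherwise. Then $z$ is predictable and locally bounded.

Suppose that $W_1\preceq a\Theta$. Between jumps, $\frac\sigma2dQ=-(z+z^2)\,d\Lambda$. At a jump we have $1+\sigma\kappa>0$, and the Sherman–Morrison formula gives
$$\frac\sigma2(Q_t-Q_{t-}-\kappa)=z-\frac{(z+\sigma\kappa)^2}{2(1+\sigma\kappa)}\le z\wedge1\le\ln(1+z+z^2).$$
Therefore
$$\frac\sigma2\Big(Q_1-\int\kappa\,dN\Big)\le\int\ln(1+z+z^2)\,dN-\int(z+z^2)\,d\Lambda.$$
By (1.3), the right-hand side is at most $x$ with probability at least $1-e^{-x}$. For $\sigma=1$ this gives $X_1^\top\Theta^{-1}X_1/(1+a)\le T+2x$. For $\sigma=-1$ it gives $X_1^\top\Theta^{-1}X_1/(1-a)\ge T-2x$. $\square$

### 3.2. Oracle inequality

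Let $\mathcal M$ be finite, with all the $S_m$ contained in a model $S$ of dimension $\bar D$. Suppose that $s\le R$ for some unknown $R>0$. Let $\mathcal V^*(\varepsilon)$ be the infimum of $\|h\|_{BV}$ over the step functions $h$ such that
$$e^{-\varepsilon}\|g\|_{w_0e^h}^2\le\|g\|_Y^2\le e^{\varepsilon}\|g\|_{w_0e^h}^2\qquad\text{for all }g\in S+\mathbb Rs.$$
By dominated convergence, $\mathcal V^*(\varepsilon)\le\|\ln(Y/w_0)\|_{BV}$.

When $\mathcal V^*(\varepsilon)<\infty$, the contrast has a unique unconstrained minimizer $\hat s_m$ on $S_m$. Put $\hat T_m=\int\varphi^\top G_Y^{-1}\varphi\,dN$, where $\varphi$ is a basis of $S_m$. Let $\hat m$ minimize $\gamma(\hat s_m)+2\hat T_m$.

**Theorem 3.** *In this setting, let $\delta>0$ and $\bar R=\hat R(S)+2R$. There are constants $\varepsilon$ and $C$, depending only on $\delta$, such that for every $\xi>0$ the following holds with probability at least $1-e^{-\xi}$. If $\mathcal V^*(\varepsilon)<\infty$, then*
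$$\|s-\hat s_{\hat m}\|_Y^2\le(1+\delta)\min_m\|s-\hat s_m\|_Y^2+C\bar R\Big\{(1+\mathcal V^*(\varepsilon))\ln(2+\bar D)+\ln\frac{|\mathcal M|\bar R}R+\xi\Big\}.$$

Here the comparison is with the actual loss of the best projection estimator, and the procedure has no tuning parameter.

## 4. Proofs of the main results

The letter $c$ denotes numerical constants, and $C$ denotes constants depending only on $\varepsilon$.

### Proof of Proposition 3

We describe the level sets of $h$ from coarse scales to fine ones. Each set is located to a precision determined by the Gram matrix built so far. Successive refinement of leverage scores is familiar in matrix approximation (Cohen *et al.* 2015), and so is the use of a log-determinant as a clock (Abbasi-Yadkori *et al.* 2011).

We shall record finitely many symbols that determine $u$, and $\mathcal W$ will be the set of all possible results. Inequalities between weights are meant almost everywhere.

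*Step 1: the tree of level sets.* If $U$ is uniform on $[0,1)$, then $\mathbb E\|\lfloor h/\varepsilon+U\rfloor\|_{BV}=\|h\|_{BV}/\varepsilon$. Hence there is an integer-valued step function $k$ with $|\varepsilon k-h|\le\varepsilon$ and $\|k\|_{BV}\le K$. Put $w=w_0e^{\varepsilon k}$. Record $\min k$, which has at most $2K+1$ possible values. After absorbing it into $w_0$, we may assume that $\min k=0$.

A node $v$ of depth $j\ge0$ is a connected component $J_v$ of $\{k\ge j\}$. Ordered by inclusion and from left to right, the nodes form a plane tree with root $[0,1]$. The number of other nodes is $k(0)$ plus the upward variation of $k$. This is at most $K$, since $k(0)$ is at most the downward variation. Record the tree, for which there are at most $4^{K+1}$ possibilities.

Put $a_v=1$ at the root and $a_v=e^{\varepsilon j}-e^{\varepsilon(j-1)}$ at depth $j\ge1$. Then
$$w=w_0\sum_va_v\mathbb 1_{J_v}.$$

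Let $H(v)$ be the number of nodes in a longest descending chain starting at $v$. For $p=1,2,4,\dots$, let $U_p$ be the set of non-root nodes whose depth is divisible by $p$ and for which $H(v)\ge p$. Thus $U_{2p}\subset U_p$, and $U_1$ contains all non-root nodes. Choose a longest chain from each $v\in U_p$. The first $p$ nodes of these chains are disjoint, so $|U_p|\le K/p$.

For a node of depth $j$, its ancestor at depth $2p(\lfloor j/2p\rfloor-1)_+$ is the root or belongs to $U_{2p}$. That depth exceeds $j-4p$. Hence
$$w\le Q_p\,w_0\Big(1+\sum_{v\in U_{2p}}a_v\mathbb 1_{J_v}\Big),\qquad Q_p=\frac{e^{4p}}{1-e^{-\varepsilon}}.\tag{4.1}$$

Call $v\in U_p\setminus U_{2p}$ *new* if it has no descendant in $U_{2p}$, and let $n_p$ be the number of new nodes. A new node has $H(v)<4p$, since otherwise its longest chain would meet $U_{2p}$ at distance $p$ or $2p$. The first $\lceil p/2\rceil$ nodes of that chain therefore satisfy $p/2<H<4p$. A given node satisfies this for at most three values of $p$, so
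$$\sum_pp\,n_p\le6K.\tag{4.2}$$

*Step 2: the quantities to be constructed.* We treat the sets $U_p\setminus U_{2p}$ in decreasing order of $p\le K$. Each treated node receives two non-negative functions $l_v$ and $e_v$. Let $G$ be the Gram matrix of $w_0$ plus all the pieces of the $l_v$ constructed so far. We shall ensure that
$$l_v\le a_vw_0\mathbb 1_{J_v}\le l_v+e_v,\qquad\operatorname{tr}(G^{-1}G_{e_v})\le5\eta.\tag{4.3}$$
Each treated node also receives an *anchor*. This is a closed interval $Z$ meeting $J_v$, together with a function $g$ such that
$$g\ge w\mathbb 1_Z,\qquad\operatorname{tr}(G^{-1}G_g)\le\eta.\tag{4.4}$$
The matrix $G$ only increases, so these properties persist once they hold.

*Step 3: the anchors.* At the beginning of stage $p$, the symbols already recorded determine
$$\bar w=Q_p\Big(w_0+\sum_{v\in U_{2p}}(l_v+e_v)\Big).$$
By (4.1) and (4.3),
$$w\le\bar w,\qquad\operatorname{tr}(G^{-1}G_{\bar w})\le Q_p(D+5K\eta).\tag{4.5}$$
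By a fixed rule, cut $[0,1]$ into $\lceil Q_p(D/\eta+5K)\rceil$ consecutive closed intervals of equal mass for the measure $\varphi^\top G^{-1}\varphi\,\bar w\,dt$. Each has mass at most $\eta$.

For each new node $v$, record the index of the first such interval $Z$ that contains the left endpoint of $J_v$. Its anchor is $(Z,\bar w\mathbb 1_Z)$. In depth-first order these indices are non-decreasing. Their increments are thus $n_p$ non-negative integers with sum at most $Q_p(D/\eta+5K)$.

Every other node of $U_p\setminus U_{2p}$ takes the anchor of its first descendant in $U_{2p}$. This requires no record.

*Step 4: the endpoints.* Now take the nodes $v$ of the stage in depth-first order. Let $Z=[z^-,z^+]$ be the anchor interval of $v$. Since $Z$ meets $J_v$, the part of $J_v$ to the right of $Z$ is, up to endpoints, $[z^+,t^*]$, where $t^*=z^+\vee\sup J_v$. The function
$$\omega(t)=\ln\det\Big(G+a_v\int_{z^+}^t\varphi\varphi^\top w_0\Big)-\ln\det G,\qquad z^+\le t\le1,$$
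is continuous and non-decreasing. Record $i=\lfloor\omega(t^*)/\eta\rfloor$, and put
$$t'=\min\{t:\omega(t)\ge i\eta\},\qquad t''=\max\{t:\omega(t)\le(i+1)\eta\}.$$
Then $t'\le t^*\le t''$.

Add $a_vw_0\mathbb 1_{[z^+,t']}$ to $l_v$ and update $G$. This raises $\ln\det G$ by exactly $i\eta$. Add $e=a_vw_0\mathbb 1_{[t',t'']}$ to $e_v$. For the updated matrix,
$$1+\operatorname{tr}(G^{-1}G_e)\le\det(I+G^{-1}G_e)\le\exp(\eta)\le1+2\eta.$$
Do the same to the left of $Z$, and finally add the anchor function $g$ to $e_v$. With (4.4), this gives (4.3).

We always have $G\preceq G_w\preceq G_{\bar w}$. By (4.5) and the inequality $\ln y\le y-1$, the increase of $\ln\det G$ during the stage is at most $D\ln Q_p+5K\eta$. So this step records at most $2K/p$ non-negative integers, with sum at most $(D/\eta)\ln Q_p+5K$.

After the last stage, put $u=w_0+\sum_vl_v$. Then $G=G_u$ and $u\le w\le u+\sum_ve_v$. The trace bound follows from (4.3).

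*Step 5: counting.* The logarithm of the number of $n$-tuples of non-negative integers with sum at most $X$ is at most $\Phi(n,X)=n\ln\{e(1+X/n)\}$. This function increases in $n$, and $\Phi(n,QX)\le n\ln Q+\Phi(n,X)$ for $Q\ge1$.

Put $y=2+D/(K\eta)$, and note that $\ln Q_p\le Cp$. Given the tree, the logarithm of the number of possible records at stage $p$ is at most
$$n_p\ln Q_p+\Phi(K/p,3Ky)+\Phi(2K/p,3Ky\ln Q_p)\le C\Big\{p\,n_p+\frac Kp\ln(py)\Big\}.$$
By (4.2), the sum over $p=1,2,4,\dots$ is at most $CK\ln y$. The records of Step 1 add at most $cK$. $\square$

### Proof of Theorem 1

Let $\varepsilon\le1/14$, to be fixed at the end. Let $\mathcal W_{m,K}$ be given by Proposition 3 for $S_m$ with $\eta=1$.

*Step 1: pointwise bounds.* Let $|f|\le b$, $g=f-s\wedge b$ and $0<\lambda\le1/b$. We claim that
$$s\,\psi(\lambda g)\le\tfrac12\lambda^2b(f-s)^2,\qquad s\,\psi(-\lambda g)\le\tfrac32\lambda^2b(f-s)^2.\tag{4.6}$$
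First, $sg^2\le b(f-s)^2$. This is clear if $s\le b$. If $s>b$, then $|g|\le2b$ and $|f-s|=|g|+s-b$, so that
$$sg^2\le b\{g^2+2|g|(s-b)\}\le b(f-s)^2.$$
The second inequality in (4.6) follows because $\psi(y)\le3y^2/2$ for $y\le2$. When $g\le0$, the first follows from $\psi(y)\le y^2/2$ for $y\le0$. When $g>0$ we have $s\le b-g$, and hence
$$s\,\psi(\lambda g)\le b(1-g/b)e^{g/b}\lambda^2g^2/2\le b\lambda^2(f-s)^2/2.$$

*Step 2: the event.* We use the theorem of Kiefer and Wolfowitz (1960). It states that a compact set spanning $\mathbb R^D$ carries a finitely supported probability $\pi$ such that $z^\top(\int yy^\top d\pi(y))^{-1}z\le D$ for all $z$ in the set.

Let $\varphi$ be a basis of $S_m$, and write $D=D_m$ and $\Delta=\Delta_m$. Apply the theorem to the closure of $\varphi([0,1])$, and move the support points slightly into $\varphi([0,1])$. We obtain a probability $\pi_m$ on $[0,1]$ such that $\varphi^\top(\int\varphi\varphi^\top d\pi_m)^{-1}\varphi\le2D$ everywhere.

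Fix $m$, $j\in\mathbb Z$, $K\ge1$ and $u\in\mathcal W_{m,K}$. Define the deterministic objects
$$b=e^{\varepsilon j},\quad\bar s=s\wedge b,\quad\mu=u\,dt+\frac{\varepsilon D}b\pi_m,\quad G=\int\varphi\varphi^\top d\mu,\quad\kappa=\varphi^\top G^{-1}\varphi,$$
$$x=\Delta+\xi+\ln|\mathcal W_{m,K}|+K+2\ln(1+|j|)+2.$$
The choice of $\pi_m$ ensures that $\kappa\le2b/\varepsilon$. Let $f_0$ be the projection of $\bar s$ on $S_m$ in $\mathbb L^2(\mu)$, so that $\|f-f_0\|_\mu\le\|f-\bar s\|_\mu$ for $f\in S_m$.

Let $\sigma=\pm1$ and $\theta,\tau\in(0,1]$, and put $\lambda=\tau/b$. Apply Proposition 1 with $g_0=\sigma\lambda(f_0-\bar s)$ and $\Theta=(\theta/\lambda)G$, and use (4.6). With probability at least $1-e^{-x}$, every $f\in S_m(b)$ satisfies
$$2\sigma\nu(f-\bar s)\le(2-\sigma)\tau\|f-s\|_Y^2+\theta\|f-\bar s\|_\mu^2+\frac1\theta\int\kappa\,dN+\frac{2bx}\tau.\tag{4.7}$$
For $\sigma=-1$ we take $\theta=\tau=1$. For $\sigma=1$ we put $q=\sqrt D/(\sqrt D+\sqrt{2\Delta})$ and take
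$$\theta=\varepsilon+(1-7\varepsilon)q,\qquad\tau=\varepsilon+(1-7\varepsilon)(1-q).$$
These values satisfy $\theta,\tau\ge\varepsilon$ and
$$\tau+e^{3\varepsilon}\theta\le1-\varepsilon,\qquad\frac D\theta+\frac{2\Delta}\tau\le\frac{(\sqrt D+\sqrt{2\Delta})^2}{1-7\varepsilon}.\tag{4.8}$$
Next apply (1.3) to the function $\varepsilon^2\kappa/(2b)$, which is at most $\varepsilon$. With probability at least $1-e^{-x}$,
$$\int\kappa\,dN\le(1+\varepsilon)\int\kappa\,d\Lambda+2bx/\varepsilon^2.\tag{4.9}$$
The sum of $3e^{-x}$ over $(m,j,K,u)$ is at most $\Sigma e^{-\xi}$. From now on we work on the event where (4.7), for both signs, and (4.9) hold for all indices.

*Step 3: the choice of indices.* Given $B$, take $j=\lceil\varepsilon^{-1}\ln B\rceil$, so that $B\le b\le e^\varepsilon B$. Since $\mathcal E\ge\mathcal V(\varepsilon,B)+1$, there is a step function $h$ such that
$$\|h\|_{BV}+B\int\rho\le\mathcal E,\qquad\text{where }\rho=(|Y-w_0e^h|-\varepsilon w_0e^h)_+.$$
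Take $K=\lceil\mathcal E/\varepsilon\rceil$. For each $m$, take $w$ and $u$ from Proposition 3. Then
$$Y\le e^{2\varepsilon}w+\rho,\qquad u\le w\le e^{3\varepsilon}(Y+\rho).$$
Since $\ln(2+y)=o(y)$, the bound on $|\mathcal W_{m,K}|$ gives
$$x\le\Delta+\varepsilon^3D+C\mathcal E.\tag{4.10}$$
For $f\in S_m(B)$ we have $|f-\bar s|\le|f-s|\wedge2b$. Therefore
$$\|f-\bar s\|_\mu^2\le e^{3\varepsilon}\|f-s\|_Y^2+4\varepsilon bD+CB\mathcal E.\tag{4.11}$$
Moreover, as $G\succeq G_u$,
$$\int\kappa Y\le e^{2\varepsilon}\operatorname{tr}(G_u^{-1}G_w)+\frac{2b}\varepsilon\int\rho\le e^{2\varepsilon}D+C\mathcal E.$$

The function $\kappa$ is a sum of squares of elements of $S_m$. So if $\hat R(S_m)\le B$, then $\int\kappa\,dN\le B\int\kappa Y$. Otherwise we use (4.9), (4.10) and
$$\kappa s\le b\kappa+\frac{\varepsilon^2\kappa^2}2+\frac{(s-b)_+^2}{2\varepsilon^2}\le(1+\varepsilon)b\kappa+\frac{(s-B)_+^2}{2\varepsilon^2}.$$
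Put $Z=\|(s-B)_+\|_Y^2+B\mathcal E$. In both cases,
$$\int\kappa\,dN\le(1+c\varepsilon)BD+CB\Delta\mathbb 1_{\{\hat R(S_m)>B\}}+CZ.\tag{4.12}$$

*Step 4: conclusion.* Insert (4.8) and (4.10)–(4.12) into (4.7). For every $m$ and every $f\in S_m(B)$ we obtain
$$2\nu(f-\bar s)\le(1-\varepsilon)\|f-s\|_Y^2+(1+c\varepsilon)B(\sqrt{D_m}+\sqrt{2\Delta_m})^2+C_0B\Delta_m\mathbb 1_{\{\hat R(S_m)>B\}}+CZ,$$
$$-2\nu(f-\bar s)\le5\|f-s\|_Y^2+CB(D_m+\Delta_m)+CZ,$$
where $C_0$ depends only on $\varepsilon$. Fix $\varepsilon$ so that $1+c\varepsilon\le d$.

Let $f$ and $f'$ be as in (2.4). The function $\bar s$ does not depend on the model, so (1.2) gives
$$\|s-f'\|_Y^2\le\|s-f\|_Y^2+2\nu(f'-\bar s)-2\nu(f-\bar s)+\operatorname{pen}(m)-\operatorname{pen}(m').$$
Apply the first bound to $f'$ and the second to $f$. By (2.2),
$$\varepsilon\|s-f'\|_Y^2\le6\|s-f\|_Y^2+C\operatorname{pen}(m)+CZ.$$
Finally, $(s-B)_+\le|s-f|$. This proves (2.4), and (2.3) is the case $f'=\tilde s$. $\square$

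### Proof of Corollary 1

Almost surely, $N(I)=0$ on every cell with $\int_IY=0$. Hence $\hat R(S_m)\le\tilde R$, $\hat s_m\in S_m(\tilde R)$ and $s_m'\in S_m(R^*)$.

Apply (2.4) twice, with equality in (2.2). First take $B=\tilde R$, $f'=\tilde s_{\rm RB}$ and $f=\hat s_m$. This step is unnecessary if $\tilde R=0$, since both functions then vanish. Next take $B=R^*$, $m'=m$, $f'=\hat s_m$ and $f=s_m'$. This step is likewise unnecessary if $R^*=0$.

The result follows from $\mathcal V(\varepsilon,B)\le(1\vee B)\mathcal V(\varepsilon,1)$ and $B\ln(e+|\ln B|)\le c(1+B)^2$. $\square$

### Proof of Theorem 2

Let $Q\ge2$, $J=\lceil400e^Q\rceil$ and $T=Q^J$. Put $\delta_i=Q^{-i/2}$ for $0\le i<J$. Let $\Pi$ be a Poisson process on $[0,T]$, of rate $1$ under $\mathbb P_*$ and of rate $1+\delta_i$ under $\mathbb P_i$. The likelihood ratio of the mixture $J^{-1}\sum_i\mathbb P_i$ with respect to $\mathbb P_*$ is
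$$L_t=\frac1J\sum_i(1+\delta_i)^{\Pi_t}e^{-\delta_it}.$$
Let $\tau=T\wedge\inf\{t:L_t\ge4\}$. The process $L$ decreases between jumps and at most doubles at a jump, so $L_\tau\le8$. Doob's inequality gives $\mathbb P_*(\tau<T)\le1/4$.

At time $t$, the likelihood ratio of $\mathbb P_i$ has second moment $e^{\delta_i^2t}$ under $\mathbb P_*$. By the Cauchy–Schwarz inequality,
$$\mathbb P_i(\tau<Q^{i+1})\le\sqrt{e/4}+\big\{e^Q\,\mathbb P_*(Q^i\le\tau<Q^{i+1})\big\}^{1/2}.$$
The events on the right are disjoint. Averaging over $i$ therefore gives
$$\frac1J\sum_i\mathbb P_i(\tau\delta_i^2\ge Q)\ge1-\sqrt{e/4}-\sqrt{e^Q/J}\ge\frac1{10}.$$

Give prior mass $1/2$ to the rate $\theta=1$ and mass $1/(2J)$ to each rate $1+\delta_i$. Let $\hat\theta$ be any estimator, possibly randomized, based on $\Pi$ up to time $\tau$. Since $L_\tau\le8$, its Bayes risk for the loss $\tau(\hat\theta-\theta)^2$ is at least
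$$\frac1{16J}\sum_i\mathbb E_i\big[\tau\{(\hat\theta-1)^2+(\hat\theta-1-\delta_i)^2\}\big]\ge\frac1{32J}\sum_i\mathbb E_i[\tau\delta_i^2]\ge\frac Q{320}.$$

Now put $A=DT$, and run this experiment independently in each of the $D$ cells, with time accelerated by the factor $A$. Thus $Y=A$ for a time $\tau/A$ after the beginning of the cell, and $Y=0$ on the rest of it. Draw the $D$ values of $s$ independently from the prior.

Averaging an estimator over the exposed part of each cell does not increase its loss. For a given cell, the other cells act as an independent randomization. The minimax risk is therefore at least $QD/320$.

Take $w_0=A$ and $w_0e^h=Y\vee D$ almost everywhere in (2.1). This gives $\mathcal V(\varepsilon,2)\le2D(1+\ln T)\le De^{c_1Q}$ for a numerical constant $c_1$. It remains to choose $Q=c_1^{-1}\ln v$ and $v_0=e^{2c_1}$. $\square$

### Proof of Theorem 3

Let $\varepsilon\le1/14$. For each $K\ge1$, apply Proposition 3 with $\eta=\varepsilon/(5K)$ to $S+\mathbb Rs$. If $s$ agrees almost everywhere with an element of $S$, apply it to $S$ instead. The resulting sets satisfy $\ln|\mathcal W_K|\le CK\ln(2+\bar D)$.

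For $u\in\mathcal W_K$, let $s_m^u$ be the $\|\cdot\|_u$-projection of $s$ on $S_m$. For $j\ge1$, put
$$b=2^jR,\qquad x=\xi+\ln|\mathcal W_K|+K+2\ln|\mathcal M|+j+1.$$
Apply Proposition 4, with $\Theta=(b/\varepsilon)G_u$ and $a=2\varepsilon$, to every $S_m$ and to every line spanned by a non-zero $s_m^u-s_{m'}^u$. There are at most $|\mathcal M|^2$ such spaces. With probability at least $1-e^{-\xi}$, all these implications hold for all $(K,u,j)$.

Work on this event and suppose that $\mathcal V^*(\varepsilon)<\infty$. Take $K=\lceil(1+\mathcal V^*(\varepsilon))/\varepsilon\rceil$ and an admissible $h$ with $\|h\|_{BV}\le\varepsilon K$. Let $w$ and $u$ be given by Proposition 3. The eigenvalues of $G_u^{-1}G_w$ are at least one, and their excesses over one sum to at most $\varepsilon$. Hence
$$e^{-3\varepsilon}\|g\|_u^2\le\|g\|_Y^2\le e^{3\varepsilon}\|g\|_u^2\qquad\text{for all }g\in S+\mathbb Rs.\tag{4.13}$$
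Choose $j$ so that $\bar R\le b<2\bar R$. On every subspace of $S$ we have $W_1\preceq\bar RG_Y\preceq2\varepsilon\Theta$, so the conclusions of Proposition 4 apply.

Let $s_m$ be the $\|\cdot\|_Y$-projection of $s$ on $S_m$. Put
$$\chi_m^2=\|\hat s_m-s_m\|_Y^2=X_1^\top G_Y^{-1}X_1,\qquad\mathcal L_m=\|s-\hat s_m\|_Y^2=\|s-s_m\|_Y^2+\chi_m^2.$$
Proposition 4 on $S_m$, together with (4.13), gives
$$|\chi_m^2-\hat T_m|\le c\varepsilon\chi_m^2+Cbx.\tag{4.14}$$

For $g=s_m^u-s_{m'}^u$ we have $\int g^2dN\le2b\|g\|_u^2$, so Proposition 4 on the corresponding line gives $\nu(g)^2\le Cbx\|g\|_u^2$. Since $\|s-s_m^u\|_u\le\|s-s_m\|_u$, it follows that
$$|\nu(s_m^u-s_{m'}^u)|\le c\varepsilon(\mathcal L_m+\mathcal L_{m'})+Cbx.\tag{4.15}$$

For $g=s_m-s_m^u$, orthogonality and (4.13) give
$$\|g\|_Y^2=\langle s-s_m^u,g\rangle_Y-\langle s-s_m^u,g\rangle_u\le c\varepsilon\|s-s_m\|_Y\|g\|_Y.$$
Therefore
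$$|\nu(s_m-s_m^u)|\le\chi_m\|g\|_Y\le c\varepsilon\mathcal L_m.\tag{4.16}$$

Finally, by (1.2),
$$\gamma(\hat s_m)+2\hat T_m=\mathcal L_m-\|s\|_Y^2-2\nu(s_m)+2(\hat T_m-\chi_m^2).$$
The definition of $\hat m$ and (4.14)–(4.16) yield $(1-c\varepsilon)\mathcal L_{\hat m}\le(1+c\varepsilon)\mathcal L_m+Cbx$ for every $m$. Choosing $\varepsilon$ small enough in terms of $\delta$ completes the proof. $\square$
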